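# Optimal m-Confidentiality against Attacks by Mechanism Is EXP-Complete under Full-Domain Generalization

Claude

*Autonomous unpublished manuscript*

Wong, Fu, Wang and Pei showed that knowledge of an anonymization algorithm can be turned against its output. They proposed *m*-confidentiality as a remedy and gave NP-completeness results for an adversary who knows that the output is minimal. We determine the complexity when the adversary knows the whole mechanism. The setting is full-domain generalization with one sensitive value and a uniform prior.

For every fixed *m* ≥ 3, exactly minimizing average information loss is EXP-complete for randomized mechanisms and NEXP-complete for deterministic ones. This holds with five suppressible attributes and one attribute that is always published, where optimal *l*-diversity needs only 32 tests. Even without the last attribute, every *m*-confidential algorithm with Pareto-optimal loss has worst-case time at least 2^(n^c) on *n*-row tables, for some *c* > 0 and infinitely many *n*. This bound uses no complexity assumption. For *m* = 2, ten suppressible attributes suffice for both results.

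Additional Key Words and Phrases: data publishing, *l*-diversity, minimality attack, attack by mechanism, lower bounds

## 1. INTRODUCTION

A generalized table is *m-diverse* if the sensitive value occupies at most a 1/*m* share of each quasi-identifier (QID) class. Wong et al. [2009] observed that this does not limit the adversary's confidence to 1/*m*, because the publisher's choice of generalization is itself evidence. Their requirement of *m-confidentiality* bounds the confidence directly. They call the use of a known algorithm in this way an *attack by mechanism*.

This article asks how hard it is to resist such attacks without generalizing more than necessary.

### 1.1 Competition for Cover

Suppose that exactly one person in Table I has HIV and that *m* = 2. Each column is either retained or suppressed.

Table I. QID Values Known to the Adversary

| Name | Zip | Job |
|---|---|---|
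| Ada | z1 | j1 |
| Bo | z1 | j2 |
| Cy | z2 | j2 |

If Ada is the patient, the best 2-diverse release retains Zip. If Cy is, it retains Job. If Bo is, either column will do.

Let p(o, A) be the probability of retaining A when o is the patient. The Zip release keeps both Ada and Bo at confidence 1/2 only if they are equally likely to produce it. The same holds for Bo and Cy with Job. Hence

p(Ada, Zip) = p(Bo, Zip),  p(Cy, Job) = p(Bo, Job),  p(Bo, Zip) + p(Bo, Job) ≤ 1.

Both releases need Bo's table as cover, so Ada's table and Cy's table cannot both be treated optimally.

*Observation* 1. A class that meets the diversity bound exactly forces equations between the decisions taken on different tables.

With many patients there are exponentially many tables. We show that these equations can carry out an arbitrary exponential-time computation.

### 1.2 Contributions

The first three results concern full-domain generalization, a uniform prior and an adversary who knows the mechanism. Fix *m* ≥ 2. Put d₀ = 5 if *m* ≥ 3, and d₀ = 10 if *m* = 2.

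First, exactly minimizing average loss is EXP-complete, and NEXP-complete for deterministic mechanisms (Theorem 1). The hard tables have d₀ suppressible attributes and one attribute that is always published. So the first problem is provably outside P, and the second is provably outside NP.

Second, the difficulty remains if the publisher only wants to anonymize the table at hand. On tables with d₀ suppressible attributes and no other QID attribute, every Pareto-optimal *m*-confidential algorithm has exponential worst-case time (Theorem 2).

Third, minimizing worst-case loss has the same complexity as minimizing average loss, when the number of attributes may grow (Theorem 3). With many taxonomies on one attribute, the deterministic optimum is NEXP-hard to approximate within an almost linear factor (Corollary 1). Both results use an attribute that is always published.

Fourth, we return to the adversary who knows only that the release is minimal. Computing this adversary's confidence is #P-hard with two suppressible attributes and *m* = 3 (Theorem 4). This limits any extension of the polynomial-time attack of Wong et al. [2009, Theorem 6].

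Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 give the construction, and Section 6 states the lower bounds. Proofs are in Appendix A.

## 2. RELATED WORK

Optimal *k*-anonymity and *l*-diversity are NP-hard [Meyerson and Williams 2004; Xiao, Yi and Tao 2010]. So is optimal *m*-confidentiality against knowledge of minimality [Wong et al. 2009, Theorems 2 and 3]. In those reductions the difficulty lies in searching many candidate generalizations of one table. In Theorems 1 and 2 below, the number of candidates is constant. Our adversary is stronger than the one in the NP-completeness theorems of Wong et al., so there is no conflict with them.

The closest work is that of Zhang, Jajodia and Brodsky [2007]. They treat a deterministic disclosure algorithm as a function on all possible databases, and show that deciding whether such a function is "p-optimal" is NP-hard. They then give an efficient algorithm for a weaker notion of optimality. Our Definition 2 follows their idea, except that candidates are compared by loss and may tie. To our knowledge, NP-hardness was the best published lower bound for optimal generalization against a known algorithm.

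Later work designs particular safe algorithms [Zhang et al. 2008; Liu, Wang and Zhang 2010; Xiao, Tao and Koudas 2010] or bounds the leakage of particular algorithms [Cormode et al. 2010]. Our posterior is that of Xiao, Tao and Koudas [2010, Proposition 1], for an adversary who knows who is in the table. Cohen [2022] uses minimality to recover QID values.

Choosing a mechanism is also a signaling problem. For Bayesian persuasion with independent actions, Dughmi and Xu [2016] prove #P-hardness of the optimal value, and point out that this need not prevent running an optimal scheme efficiently. Theorem 2 excludes that possibility in our setting.

Several tools we use are classical:

- simulating circuits by linear constraints [Dobkin, Lipton and Reiss 1979];
- the exponential jump in complexity for succinct inputs [Papadimitriou and Yannakakis 1986];
- counting by residues modulo small primes [Stockmeyer and Meyer 1973];
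- running small automata in lockstep [Kozen 1977].

The new step is to realize such a system by the confidentiality constraints of an explicit table with a constant number of columns.

## 3. PROBLEM DEFINITION

A table T has one row for each of *n* individuals. An individual is *positive* if he or she has the sensitive value. All others share one nonsensitive value. The QID consists of *suppressible* attributes A₁, …, A_d and possibly a *fixed* attribute A₀, which cannot be generalized.

For S ⊆ {1, …, d}, the *release* R_S replaces every column A_k with k ∉ S, k ≥ 1, by stars and lists the rows without order. Its QID classes are the *S-classes*. Its loss is 1 − |S|/d, which is the measure of Wong et al. [2009, Definition 7] with equal weights. We consider only tables for which R_∅ is *m*-diverse.

A *world* is a set x of individuals that has the same size as the positive set of T inside each ∅-class. Let W be the set of worlds, and let R_S(x) be the release when x is the positive set. A table outside W cannot produce any release of T. An *S-fiber* is a maximal set of worlds with the same R_S(x).

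A *mechanism* gives each world x a probability distribution p(x, ·) on the sets S. It is *deterministic* if all probabilities are 0 or 1. Its *loss on x* is the expected loss of its release. An anonymization algorithm induces a mechanism on each W.

*Assumption* 1. The adversary knows all QID values and the mechanism, and initially regards all worlds as equally likely.

*Definition* 1 (*m-Confidentiality*). A mechanism is *m*-confidential if no release gives any individual a posterior probability above 1/*m* of being positive. Equivalently, for every S, every S-fiber F and every individual o,

$$m\sum_{x\in F,\ o\in x}p(x,S)\ \le\ \sum_{x\in F}p(x,S).\tag{1}$$

Summing (1) over the members of an S-class gives the following.

*Observation* 2. An *m*-confidential mechanism publishes only *m*-diverse releases.

*Definition* 2 (*Pareto Optimality*). An *m*-confidential mechanism is Pareto-optimal if no *m*-confidential mechanism has loss at most as large on every world and smaller on some world. A deterministic mechanism need only be compared with deterministic ones. An algorithm is Pareto-optimal if all the mechanisms it induces are.

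This is the minimality principle applied to mechanisms. Pareto-optimal mechanisms exist: always publishing R_∅ is *m*-confidential, and any *m*-confidential mechanism of least average loss is Pareto-optimal.

*Definition* 3 (*Problems*). The input is T and a rational number e. AVERAGE asks whether some *m*-confidential mechanism has average loss at most e over W. WORST asks whether some *m*-confidential mechanism has loss at most e on every world. The *deterministic* versions ask for a deterministic mechanism.

Completeness refers to polynomial-time many-one reductions. We write [·] for the indicator of a condition and p(x, k) for p(x, {k}).

## 4. RING SYSTEMS: SOURCE OF HARDNESS

### 4.1 Simulating a Machine

*Definition* 4 (*Ring System*). A ring system lists the first N ≥ 1 primes, with product Q, and an integer L in binary. Its variables are functions from Z_Q to [0,1]. Its equations, required for all i ∈ Z_Q, are of three kinds:

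- *sums* X(i) + Y(i) = 1 or X(i) + Y(i) + Z(i) = 1;
- *shifts* X(i) = Y(i − s), with s ∈ {1, L};
- one *start equation* z(i) = [i = 0].

A solution is *Boolean* if it takes only the values 0 and 1.

**LEMMA 1.** *Let Λ be a language. In each case below, a ring system with a designated variable O can be computed from a word w in polynomial time.*

*(a) If Λ ∈ EXP, the system has exactly one solution. This solution is Boolean, and O(0) = [w ∈ Λ].*

*(b) If Λ ∈ NEXP, the system has a Boolean solution with O(0) = 1 if and only if w ∈ Λ.*

### 4.2 Colored Systems

The numbers 1, …, d₀ are *colors*. They will index the attributes. The following sets of colors are *ports*:

{1,2,3}, {1,4}, {2,4}, {3,4}, {1,5}.

If *m* = 2, the sets {1,k} and {k,10} for k = 6, 7, 8, 9 are also ports. Two distinct colors lie together in at most one port. Put (s₁, s₂, s₃) = (0, 1, L).

*Definition* 5 (*Colored System*). A colored system has parameters and variables as in Definition 4. Each variable has a color other than 5. The equations are:

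- *sums* of two or three variables, whose colors are distinct, differ from 4 and lie in one port;
- *shifts* U(i) + Y(i − s_k) = 1, where U has color 4 and Y has color k ∈ {1,2,3};
- one *start equation* X(i) = [i ≠ 0], where X has color 1.

A variable of color 10 is a *fork*. It occurs in exactly four equations, one with a variable of each color 6, 7, 8, 9. Every other variable is either *tight*, occurring in exactly *m* equations, or *loose*, occurring in exactly one. The variable of the start equation is tight.

For an equation E, let κ(E) be the set of colors of its variables. For the start equation, put κ(E) = {1,5} instead. Let π(E) be the unique port containing κ(E).

**LEMMA 2.** *A ring system with a designated variable O can be converted in polynomial time into a colored system. The solutions correspond bijectively, and so do the Boolean solutions. The colored system has a sum E° with κ(E°) = {1,2}, whose color-1 variable equals O.*

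## 5. TABLE CONSTRUCTION

### 5.1 Blocks and Groups

We turn a colored system into a table. The individuals are divided into *blocks*. For each color k we specify disjoint *k-groups*, each inside one block. The members of a k-group share a value of A_k, and there are no other coincidences in A_k. The fixed attribute A₀, when present, names the block.

To *fill* a group is to add new individuals who belong to no other group. Every group will have size *m* (*narrow*) or 4*m* (*wide*).

*Control block.* The block B₀ has one individual for each equation. For each variable X of color k, the equations containing X form a k-group G_X. If X is tight, this group is narrow. Otherwise fill it to size 4*m*. There is also one 5-group, consisting of the start equation filled to size *m*.

*Registers.* For each of the N primes there is a block called a register, whose *modulus* q is that prime. Call these blocks B₁, …, B_N. A register contains an individual (π, r) for each port π ≠ {1,5} and each r ∈ Z_q. It also contains the individual ({1,5}, 0). Its groups are given in Table II, and each is filled to size 4*m*.

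Table II. Groups of a Register, before Filling

| Group | Color | Members |
|---|---|---|
| G(k, r), r ∈ Z_q | k ≠ 4, 5 | all individuals (π, r) with k ∈ π |
| G(4, r), r ∈ Z_q | 4 | ({h,4}, r − s_h) for h = 1, 2, 3 |
| G(5, 0) | 5 | ({1,5}, 0) |

*Fork registers (m = 2 only).* For each h = 7, 8, 9, add a register of modulus 1 with the following change. Merge ({6,10}, 0) and ({h,10}, 0) into one individual. Likewise merge the other two individuals whose ports contain 10. The 10-group consists of the two merged individuals and is not filled, so it is narrow.

*Isolated individuals.* Finally, double the size of the table by adding to B₀ individuals who belong to no group.

Let t be the number of blocks. The table T has one positive individual in each block. It has polynomial size, and every block has at least 2*m* members.

### 5.2 Worlds and Fibers

For an individual o, let κ(o) be the set of colors of the groups containing o. For equations this agrees with Section 4.2. For a world x = (x₀, …, x_{t−1}) with one member in each block, put κ(x) = ⋂ⱼ κ(xⱼ). Such a world is *live* if κ(x) ≠ ∅, and *shared* if |κ(x)| ≥ 2.

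For an equation E and i ∈ Z_Q, let ⟨E, i⟩ be the world that has E in B₀ and (π(E), i mod q) in each register of modulus q. For the start equation it is defined only when i = 0.

A *live fiber* is the {k}-fiber of a live world x, where k ∈ κ(x). The next three lemmas hold both with and without A₀.

**LEMMA 3.**

*(a) If x has one member in each block and S ≠ ∅, then R_S(x) is m-diverse exactly when S = {k} with k ∈ κ(x).*

*(b) The shared worlds are exactly the worlds ⟨E, i⟩, and κ(⟨E, i⟩) = κ(E).*

*(c) The live fibers are the product F₅ of the 5-groups and the products*

$$F(X,i)=G_X\times\prod_{\text{registers}}G(k,\ i \bmod q),$$

*where X is a variable, k is its color and i ∈ Z_Q. All their worlds are live.*

### 5.3 Confidentiality Conditions

The fully suppressed release needs no attention.

**LEMMA 4.** *Every mechanism that publishes only m-diverse releases satisfies (1) for S = ∅.*

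A *safe rule* gives each live world x a probability distribution p(x, ·) on κ(x), such that (1) holds on every live fiber. The next lemma is the core of the reduction.

**LEMMA 5.** *Safe rules correspond bijectively to solutions of the colored system, and deterministic safe rules correspond to Boolean solutions. Under this correspondence, p(⟨E°, 0⟩, 1) = O(0).*

Informally, the positive individual in B₀ selects an equation, and those in the registers select a position on the ring. The probabilities at a shared world add up to one, which gives that equation. Narrow groups force all occurrences of a variable to agree.

## 6. LOWER BOUNDS

### 6.1 Average Loss

**THEOREM 1.** *For every fixed m ≥ 2, AVERAGE is EXP-complete and deterministic AVERAGE is NEXP-complete. Hardness holds for tables with d₀ suppressible attributes and one fixed attribute, with e equal to the average loss of the optimal m-diverse releases.*

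Thus it is intractable even to tell whether *m*-confidentiality costs anything beyond *m*-diversity.

### 6.2 Pareto-Optimal Algorithms

**THEOREM 2.** *For every fixed m ≥ 2 there is c > 0 with the following property. Consider any Pareto-optimal m-confidential algorithm, deterministic or randomized, for tables with d₀ suppressible attributes and no fixed attribute. Its worst-case time on n-row tables is at least 2^(n^c) for infinitely many n. If its expected time on every table is polynomial, then EXP = ZPP.*

Each hard table has just two optimal *m*-diverse releases. All Pareto-optimal algorithms must choose the same one, and the choice encodes the outcome of an exponential-time computation.

### 6.3 Worst-Case Loss

**THEOREM 3.** *For every fixed m ≥ 2, on tables with one fixed attribute and arbitrarily many suppressible attributes, WORST is EXP-complete and deterministic WORST is NEXP-complete.*

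Wong et al. also allow an attribute to have several taxonomies. A full-domain generalization then selects one taxonomy and one of its levels. A tuple generalized to a node covering a of the b ground values loses (a − 1)/(b − 1), and the loss of a release is the average over its tuples.

**COROLLARY 1.** *Fix m ≥ 2 and ε > 0. Consider tables with one fixed attribute and one attribute with arbitrarily many taxonomies of height two. It is NEXP-hard to approximate the least worst-case loss of a deterministic m-confidential mechanism within a factor ν^(1−ε), where ν is the input length.*

### 6.4 Credibility under Minimality

Call an *m*-diverse release R_S(x) *minimal* if R_{S′}(x) is not *m*-diverse for any S′ ⊋ S. An adversary who knows only minimality gives equal weight to the worlds for which the observed release is minimal. The *credibility* of o is the fraction of those worlds that contain o. Wong et al. compute credibility in polynomial time when classes are merged into a single parent.

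**THEOREM 4.** *With m = 3 and two suppressible attributes, computing credibility exactly is #P-hard.*

## 7. CONCLUSION

Under full-domain generalization with a constant number of suppressible attributes, optimal *l*-diversity is easy. Requiring the same bound against an adversary who knows the mechanism makes exact optimization provably intractable. A publisher with polynomial worst-case time must then give up either *m*-confidentiality or Pareto optimality.

Theorems 1 and 2 concern exact optimality and do not exclude good approximations of average loss. Our proofs also do not cover local recoding, recoding of individual attribute values, or methods that alter sensitive values, such as the MASK algorithm of Wong et al. The least number of attributes for which Theorem 1 holds remains open.

## A. PROOFS OF LEMMAS AND THEOREMS

**PROOF OF LEMMA 1.**

*Gates.* A NOT gate is the sum X + X̄ = 1. For Z = X ∧ Y, use new variables α, β, γ and the sums

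Z + α + X̄ = 1,  Z + β + Ȳ = 1,  X + β + γ = 1.

These determine α, β and γ, and they say exactly that Z ≤ X, Z ≤ Y and Z ≥ X + Y − 1. So the gate is correct on Boolean inputs. Moreover, Z = 0 whenever one input is 0, even if the other is fractional.

*The tableau.* Take a deterministic one-tape machine that decides Λ. In case (b), take one that verifies a binary certificate of prescribed exponential length written after w. Choose D = 2^poly(|w|) so that the machine halts in fewer than D steps and uses only cells 1, …, D − 2.

Concatenate its configurations on cells 0, …, D − 1 into a sequence c₀, c₁, …, repeating the halting configuration. Each symbol records the content of a cell, and the state if the head is there. Let cⱼ be blank for j < 0. Put L = D − 1. For i ≥ D, the symbol cᵢ is a fixed function of c_{i−L−2}, c_{i−L−1} and c_{i−L}. Take N = 2 log₂ D, so that Q ≥ D².

For 0 ≤ i < Q, let the bit string aᵢ record:

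- the number i;
- the symbols cᵢ, c_{i−L} and c_{i−L−1};
- a *flag* [i ≥ L − 1];
- an *accept bit*, telling whether an accepting state occurs among c₀, …, cᵢ.

A polynomial-size circuit f, constructible from w, computes aᵢ from three inputs: the bit z = [i = 0], the string u = a_{i−1} (zero if i = 0), and the string v = a_{i−L} (zero if i < L). In case (b), f has one further input bit. It uses this bit as the certificate bit when i is a certificate cell of the first configuration.

*The system.* Introduce a variable for each wire of f, and let a be the vector of output variables. Using the start equation, shifts and gates, impose bitwise

u(i) = ¬z(i) ∧ a(i − 1),  v(i) = flag(u(i)) ∧ a(i − L).

The further input in case (b) is left free. Let O(i) be the accept bit of a(i − 1).

In case (a), consider any solution. We show a(i) = aᵢ by induction on i = 0, …, Q − 1. For i = 0 the gates force u(0) = v(0) = 0, whatever the values of a(−1) and a(−L). For i > 0 they force u(i) = a_{i−1}. If i < L, the flag of this string is 0, so v(i) = 0. Otherwise v(i) = a_{i−L}. In every case f receives the intended Boolean inputs and outputs aᵢ.

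All remaining variables are then determined and Boolean. Conversely, these values satisfy the system. Finally, O(0) is the accept bit of a_{Q−1}, which is [w ∈ Λ].

In case (b), the same induction applies to each Boolean choice of the free input, and these choices yield all certificates. □

**PROOF OF LEMMA 2.** Replace each variable X by a tree of new variables, with a two-variable sum on each edge. In any solution, the nodes on one side of the bipartition equal a common function, which we identify with X. The other nodes equal 1 − X. The tree is a path with branches.

- If *m* ≥ 3, the path is colored 1, 2, 1, 2, …. Each color-1 node on it has one branch, colored 2, 3, 1, 2, 3, ….
- If *m* = 2, the path is colored 1, 6, 10, 7, 1, 6, 10, 7, …, 1. Each color-10 node has two branches, colored 8, 1, 2, 3, 1, … and 9, 1, 2, 3, 1, ….

Call the last node of a branch a *tap*. Along the part of a branch colored 1, 2, 3, the colors have period three and the values have period two. So a branch of bounded length gives a tap of any color in {1,2,3} with either value X or 1 − X. Make the path long enough to supply a separate tap for each use below.

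Rewrite each original sum on taps of distinct colors. An original shift has the form X(i) = Y(i − s_k) with k ∈ {2,3}. Replace it by

U(i) + X′(i) = 1,  U(i) + Y′(i − s_k) = 1,

where U is new and has color 4, X′ is a color-1 tap equal to X, and Y′ is a color-k tap equal to Y. Put the start equation on a color-1 tap equal to 1 − z. Let E° be the sum of a color-1 tap equal to O and a new variable of color 2.

Every variable other than a fork now occurs in between 1 and *m* equations, and the start variable occurs in two. Suppose a variable occurs in at least 2 but fewer than *m* equations. Then *m* ≥ 3 and its color is at most 4. Add two-variable equations with new loose variables until it is tight. The new variables get color 2 if it has color 1, and color 1 otherwise. For color 4 these equations are shifts with s₁ = 0.

Every new variable is an original variable or its complement, and the equations impose exactly the original constraints. □

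**PROOF OF LEMMA 3.**

(a) The {k}-class of xⱼ is a k-group if k ∈ κ(xⱼ), and a singleton otherwise. Groups have at least *m* members and contain at most one member of x. This settles |S| = 1.

In B₁, two groups of different colors share at most one individual. This is because two colors lie in at most one port, and a group has at most one individual of each port. So for |S| ≥ 2 the individual x₁ is alone in its class.

(b) If x is shared, then x₀ has two colors, so it is an equation E. Take distinct colors k, k′ ∈ κ(x) ⊆ π(E). In every register, the individuals having both colors are exactly those of the form (π(E), r). This includes the fork registers, since the extra color pairs created by merging lie in no port.

By the Chinese remainder theorem, the residues in the registers come from a unique i ∈ Z_Q. Hence x = ⟨E, i⟩. Conversely, every register member of ⟨E, i⟩ has all the colors in π(E), so κ(⟨E, i⟩) = κ(E).

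(c) For k ∈ κ(x), the release R_{{k}}(x) shows one positive in one k-group of each block and none elsewhere. Its fiber is the product of those groups. Every product of one k-group per block arises in this way, and all its worlds are live. The Chinese remainder theorem gives the stated list. □

**PROOF OF LEMMA 4.** The only ∅-fiber is W. Isolated individuals make up half of the table and at least half of B₀. So, with or without A₀, at least half of the worlds contain an isolated individual. For those worlds only R_∅ is *m*-diverse. The right side of (1) is therefore at least |W|/2.

An individual of Bⱼ lies in a fraction 1/|Bⱼ| of the worlds if A₀ is present, and in a fraction t/n otherwise. Both fractions are at most 1/(2*m*). So the left side of (1) is at most |W|/2. □

**PROOF OF LEMMA 5.** Give each live world x any distribution on κ(x). Let F be a live fiber of color k. Call 1 − p(x, k) the *deficit* of x ∈ F. It is zero unless x is shared.

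By Lemma 3 and Table II, the fiber F(X, i) contains one shared world for each equation E containing X, and no others. That world is

- ⟨E, i⟩, if X does not have color 4;
- ⟨E, i − s_h⟩, if X has color 4 and κ(E) = {h,4}.

The only exception is the start equation with i ≠ 0, for which there is no such world. Let δ(X, i, E) be the deficit of this world, and put δ(X, i, E) = 0 in the exceptional case. The fiber F₅ contains just one shared world, namely ⟨E, 0⟩ for the start equation E.

Let Δ be the total deficit in F, and let Δ_o be the total over the worlds containing o. Condition (1) is trivial unless o lies in one of the groups G whose product is F. In that case it reads

$$m\left(\frac{|F|}{|G|}-\Delta_o\right)\le |F|-\Delta.\tag{2}$$

If G is wide, the left side is at most |F|/4. Also Δ ≤ max(*m*, 4) ≤ |F|/2, since |F| ≥ 4*m*. So (2) always holds.

If G is narrow, (2) says Δ_o ≥ Δ/*m*. The *m* numbers Δ_o with o ∈ G add up to Δ. So (2) holds throughout G exactly when these numbers are equal.

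We apply this to each kind of fiber.

*Case 1: X is tight.* The only narrow factor of F(X, i) is G_X. The condition is that δ(X, i, E) does not depend on E.

*Case 2: X is loose.* There is no narrow factor and only one equation E, so the same description is trivially correct.

*Case 3: X is a fork.* Index the four deficits by the colors 6, …, 9. The three narrow factors give

δ₆ + δ₇ = δ₈ + δ₉,  δ₆ + δ₈ = δ₇ + δ₉,  δ₆ + δ₉ = δ₇ + δ₈.

These hold exactly when all four deficits are equal.

*Case 4: F = F₅.* The only narrow factor is the 5-group of B₀. Its *m* − 1 filling individuals have Δ_o = 0. The condition is that p(⟨E, 0⟩, 5) = 1 for the start equation E.

Given a safe rule, define X(i) = 1 − δ(X, i, E). By Cases 1–3 this does not depend on E. We check the equations.

- For a sum E, the probabilities at ⟨E, i⟩ add up to 1. This is E at position i.
- For a shift E, the probabilities at ⟨E, i − s_h⟩ are U(i) and Y(i − s_h), so E holds.
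- For the start variable, X(i) = 1 when i ≠ 0 by the exceptional case, and X(0) = 0 by Case 4.

Conversely, take a solution. For each shared world x ∈ F(X, i), set p(x, k) = X(i), where k is the color of X. Give color 5 probability 1 at the shared world of F₅. The equations make these values probability distributions, and the conditions of Cases 1–4 hold.

The two maps are inverse to each other and preserve 0/1 values. By Lemma 2, p(⟨E°, 0⟩, 1) = O(0). □

**PROOF OF THEOREM 1.**

*Membership.* There are at most 2^(n+d) unknowns p(x, S). Condition (1) and the loss bound are linear in them. Linear programming takes polynomial time [Khachiyan 1979], so AVERAGE is in EXP. A deterministic mechanism can be guessed and checked in exponential time, so deterministic AVERAGE is in NEXP. The same arguments apply to WORST.

*Hardness.* Take the system of Lemma 1. Add O + Ō = 1 and z + Ō + Y = 1, with Ō and Y new. These force O(0) = 1 and impose nothing else. In case (a), the resulting system is solvable exactly when w ∈ Λ. In case (b), it has a Boolean solution exactly when w ∈ Λ.

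Apply Lemma 2 and build the table, including A₀. By Observation 2 and Lemma 3(a), an *m*-confidential mechanism has loss 1 on worlds that are not live, and loss at least 1 − 1/d₀ on live worlds. These values are also the losses of the optimal *m*-diverse releases. Let λ be the number of live worlds, and put

e = 1 − λ/(d₀|W|).

This number is computable in polynomial time, since |W| = ∏ⱼ|Bⱼ| and

$$\lambda=\sum_{\emptyset\ne J\subseteq\{1,\dots,d_0\}}(-1)^{|J|+1}\prod_j\bigl|\{o\in B_j: J\subseteq\kappa(o)\}\bigr|.$$

An *m*-confidential mechanism with average loss at most e never publishes R_∅ on a live world, so it restricts to a safe rule. Conversely, extend a safe rule by publishing R_∅ on all other worlds. The result is *m*-confidential by Lemma 4, and its average loss is e. Both directions preserve determinism. Lemma 5 completes the two reductions. □

**PROOF OF THEOREM 2.** Let Λ ∈ EXP. Apply Lemmas 1(a) and 2 to a word w. Build the table without A₀, with positive set ⟨E°, 0⟩. By Lemma 5 there is exactly one safe rule, and it is deterministic.

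Let p be the mechanism induced by the algorithm. Let p′ follow the safe rule on live worlds and agree with p elsewhere. If p is deterministic, so is p′.

We claim that p′ is *m*-confidential. It publishes only *m*-diverse releases, so Lemma 4 covers S = ∅. Now consider an *m*-diverse S-fiber with S ≠ ∅. If it contains a live world, it is a live fiber by Lemma 3, and the safe rule satisfies (1) on it. Otherwise p′ = p on it. This proves the claim.

On live worlds, p′ has the least possible loss, 1 − 1/d₀. Elsewhere it has the same loss as p. Since p is Pareto-optimal, p also has loss 1 − 1/d₀ on every live world. So p restricts to a safe rule, which must be the unique one. By Lemma 5, the algorithm retains A₁ with probability 1 if w ∈ Λ, and it retains A₂ with probability 1 otherwise.

Every terminating run of positive probability therefore decides whether w ∈ Λ. Polynomial expected time would give EXP = ZPP.

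For the worst-case bound, use the time hierarchy theorem to fix Λ ∈ EXP outside DTIME(2^|w|). Choose a constant b with n ≤ |w|^b for all long words, and put c = 1/(2b). Suppose the worst-case time were below 2^(n^c) for all large n. Simulating any one run would then decide Λ deterministically in time 2^(O(√|w|)), a contradiction. □

**PROOF OF THEOREM 3.** Membership was shown in the proof of Theorem 1. For hardness, start from the table in that proof. We add attributes that can be retained only on worlds that are not live.

There are K = t^(d₀) maps φ from colors to blocks. Add isolated individuals until every block has at least 2*m*K of them and their number in B₀ is divisible by K. They still form at least half of B₀, and the safe rules are unchanged. Divide the isolated individuals of B₀ into K equal parts, labelled by the maps φ.

For each φ, let C_j^φ be the set of individuals in Bⱼ that have none of the colors in φ⁻¹(j). It includes all isolated individuals of Bⱼ. Add a suppressible attribute A_φ whose nonsingleton classes are exactly the sets C_j^φ. Put C^φ = ∏ⱼ C_j^φ.

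A world fails to be live exactly when each color is missing from one of its members. This happens exactly when it lies in some C^φ. A release retaining A_φ can be *m*-diverse only for worlds in C^φ. So live worlds gain no new releases.

Put d = d₀ + K and e = 1 − 1/d. An *m*-confidential mechanism with loss at most e on every world restricts to a safe rule.

Conversely, extend a safe rule to each world x that is not live as follows. If x₀ has label φ and x ∈ C^φ, retain only A_φ. Otherwise retain only A_φ for the first φ with x ∈ C^φ.

The fiber of this release is C^φ. At least a fraction 1/(2K) of its worlds have x₀ labelled φ, and all of those produce the release. An individual of C_j^φ lies in a fraction 1/|C_j^φ| ≤ 1/(2*m*K) of its worlds. Hence (1) holds.

The extension is deterministic and has loss e on every world. Lemma 5 again completes both reductions. □

**PROOF OF COROLLARY 1.** Take the table of Theorem 3, with n rows and d suppressible attributes. Replace those attributes by a single attribute on which all individuals differ. Add unused ground values to reach b = (nd)^⌈3/ε⌉ values in all. Each old attribute defines a taxonomy of height two whose middle nodes are its classes. Each unused value gets a middle node of its own.

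The ground level is never *m*-diverse. A middle level has the same fibers as the corresponding old attribute, and its loss is at most n/b. A root has loss 1.

By the proof of Theorem 3, the deterministic optimum is at most n/b if w ∈ Λ, and it is 1 otherwise. The input length is ν = O(db log b). Hence b/n > ν^(1−ε) for all large instances. □

**PROOF OF THEOREM 4.** Counting the perfect matchings of a 3-regular bipartite graph H₀ is #P-complete [Dagum and Luby 1992]. Form H by adding a disjoint 4-cycle in which two opposite edges are doubled. This component has five perfect matchings. A fixed undoubled edge o lies in exactly one of them. So if H has μ perfect matchings, then μ/5 of them contain o, and H₀ has μ/5.

Let H have h ≥ 3 vertices on each side. The individuals are its 3h edges, and h of them are positive. The two attributes are the left and the right endpoint. The observed release is R_∅, which is 3-diverse. It is minimal exactly when neither one-attribute release is 3-diverse.

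Retaining the left endpoint is 3-diverse exactly when each left vertex has one positive edge. There are 3^h such worlds, and one third of them contain o. The same holds on the right. The worlds satisfying both conditions are the perfect matchings. By inclusion and exclusion, the credibility of o is

$$\frac{C/3+\mu/5}{C+\mu},\qquad\text{where } C=\binom{3h}{h}-2\cdot 3^h>0.$$

This is a strictly decreasing fractional linear function of μ, so μ can be recovered from it in polynomial time. □
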